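# The Price of Sparsity in Belief Propagation Decoding of Gallager Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise the belief propagation decoder tolerates when the parity-check matrix is sparse, in the sense that any two columns have overlap at most 1, and how much it can tolerate otherwise. We consider regular matrices with column weight $j\to\infty$, row weight $k\ge j$, and length $N$ with $\log N=j^{o(1)}$. The channel is binary symmetric with error probability $c(\log j)/k$, and the checks may be hard or soft. On every sparse matrix, with high probability, the decoder corrects all errors if $c<1/4$, and none if $c>1/4$, however long it is iterated. We construct matrices with larger overlaps on which it also succeeds for $1/4<c<1/2$, and show that for $c>1/2$ it corrects no error on any matrix with these weights. In this limit, sparsity therefore costs exactly a factor of two. For fixed weights $3\le j<k$ on the erasure channel, we show that planting a small density of overlaps in the random regular ensemble strictly raises its threshold.

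## 1 Introduction

Gallager codes [1] are decoded by belief propagation, which is only approximate on a graph with loops. A standard design rule [2] removes the shortest loops by forbidding any two columns of the parity-check matrix to share more than one row. Tanaka, Ikeda and Amari [3] gave this rule an analytical basis. They softened the parity checks, expanded the difference between the true marginals and their estimates in the strength of the checks, and found that the principal term is zero for every matrix obeying the rule. They took this as support for the belief that the rule lowers the probability of decoding error.

Their expansion is made around the point at which the checks have no strength, and near that point the decoder corrects no errors. In this paper we ask what the same rule does to the amount of noise that the decoder can correct. We keep the model of [3] and its concern with single instances. Instead of weakening the checks we let the weights grow, which makes each check weakly informative even when it is hard.

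For lengths with $\log N=j^{o(1)}$, we find that sparsity alone determines the threshold to leading order, and that this threshold is half of the best one attainable with the same weights. We also show that overlap can help at fixed weights, on the erasure channel.

## 2 Gallager codes

Let $A$ be a $K\times N$ binary matrix which is $(j,k)$-regular: each column has $j$ ones and each row has $k\ge j$ ones. We do not require full rank. Columns are called bits and rows are called checks, and we write

$$\mathcal L(r)=\{i\mid A_{ri}=1\},\qquad \mathcal M(i)=\{r\mid A_{ri}=1\}.$$

We call $A$ *sparse* if any two columns have overlap at most 1. Equivalently, any two rows have overlap at most 1.

The noise $\mathbf x\in\{\pm1\}^N$ has independent components, each equal to $-1$ with probability $\sigma$. We put $\eta=1-2\sigma=\tanh\beta$. As in [3], the syndrome may itself be noisy:

$$z_r=\nu_r\prod_{i\in\mathcal L(r)}x_i ,$$

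where the $\nu_r$ are independent signs of mean $\kappa=\tanh\rho$, independent of $\mathbf x$. We allow $0<\rho\le\infty$. The case $\rho=\infty$ is that of the usual hard checks.

Except in Theorem 8, we fix $\rho$ and $c>0$ and consider a sequence of matrices with

$$j\to\infty,\qquad \sigma=\frac{c\log j}{k}.\tag{1}$$

Logarithms are natural. Unless stated otherwise, we also assume

$$\log N=j^{o(1)},\tag{2}$$

which includes all lengths polynomial in $j$. Inequalities are asserted for large $j$, and error terms are uniform over bits and checks. "With high probability" (w.h.p.) refers to $\mathbf x$ and $\boldsymbol\nu$ only. We have $\beta\to\infty$, $\beta\le\log k$, and

$$\tau\equiv\eta^k=(1+o(1))\,j^{-2c}.$$

Let $\Delta=\sqrt j\,\log N=j^{1/2+o(1)}$. By Hoeffding's inequality, a sum of at most $j$ independent signs is within $\Delta$ of its mean, except with probability at most $2e^{-(\log N)^2/2}$. Any $O(N)$ such estimates therefore hold together w.h.p. In particular, w.h.p.,

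$$\sum_{r\in\mathcal M(i)}\nu_r=(\kappa+o(1))\,j\quad\text{for all } i.\tag{3}$$

## 3 Decoding

Written in components, the decoder of [3] is as follows.

**Initialization:** $\theta^0_{ir}=\beta$.

**Horizontal step:** For $i\in\mathcal L(r)$,
$$\xi^t_{ri}=z_r\operatorname{artanh}\Big(\kappa\prod_{l\in\mathcal L(r)\setminus i}\tanh\theta^t_{lr}\Big).$$

**Vertical step:** For $r\in\mathcal M(i)\cup\{0\}$,
$$\theta^{t+1}_{ir}=\beta+\sum_{s\in\mathcal M(i)\setminus r}\xi^t_{si}.$$

The extra index $r=0$ leaves out no check. Thus $\theta^t_{i0}$ is the pseudoposterior, and its sign is the estimate of $x_i$.

We say that the decoder *succeeds* if $x_i\theta^t_{i0}>0$ for all $i$ and all $t\ge3$. We say that it *stalls* if the iteration converges and $|\theta^t_{ir}-\beta|\le1$ for all $i,r,t$. A stalled decoder declares every bit error-free at every iteration, whereas $\mathbf x$ contains errors w.h.p.

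In terms of $u_{ir}=\theta_{ir}-\beta$, the iteration is $\mathbf u^{t+1}=F(\mathbf u^t)$ with $\mathbf u^0=\mathbf 0$, where

$$F(\mathbf u)_{ir}=\sum_{s\in\mathcal M(i)\setminus r}z_s\,\phi\big((u_{ls})_{l\in\mathcal L(s)\setminus i}\big),\qquad 
\phi(u_1,\dots,u_{k-1})=\operatorname{artanh}\Big(\kappa\prod_l\tanh(\beta+u_l)\Big).$$

Let $\Phi(v)=\sum_n\Phi_nv^n$, where $\Phi_n$ is the sum of the moduli of the Taylor coefficients of $\phi$ of total degree $n$. Put $a=(\log j)^{-2}$. We write $\|\cdot\|$ for the maximum norm and for its operator norm.

**Lemma 1.** Under (1) alone,
$$\Phi(a)\le2\tau,\qquad \Phi'(a/2)\le 2\tau/a,\qquad \Phi''(a/2)\le6\tau/a^2 .$$

*Proof.* Give a power series the norm obtained by summing the moduli of its coefficients, with weight $a^n$ in degree $n$. This norm is submultiplicative.

Since $e^{-2\beta}=O(\sigma)$, the function $\eta^{-1}\tanh(\beta+u)-1$ is analytic and $O(\sigma)$ on the complex disk $|u|\le1$. It vanishes at $0$, so by Cauchy's estimate its norm is $O(\sigma a)$. The product in $\phi$ thus has norm at most $\eta^{k-1}e^{O(k\sigma a)}=(1+o(1))\tau$, and the higher terms of artanh add $O(\tau^3)$. This proves the first bound. The others follow from it, because $n2^{1-n}\le1$ and $n(n-1)2^{2-n}\le3$. ∎

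Consequently, for every syndrome and all complex $\mathbf u,\mathbf u'$ of norm at most $a/2$,

$$\|F(\mathbf u)\|\le2j\tau,\qquad \|DF(\mathbf u)\|\le \frac{2j\tau}{a}\le j,\qquad \|DF(\mathbf u)-DF(\mathbf u')\|\le j\|\mathbf u-\mathbf u'\|.\tag{4}$$

The next lemma shows that a confident correct answer is never lost.

**Lemma 2.** Assume (3). If $x_i\theta^t_{ir}\ge2\log k$ for all $i,r$, then the same holds at all later times.

*Proof.* The product in the horizontal step has sign $\prod_{l\in\mathcal L(r)\setminus i}x_l$ and modulus at least $1-2k^{-3}$. If $\rho=\infty$, this gives $x_i\xi^t_{ri}\ge\log k$, and so $x_i\theta^{t+1}_{ir}\ge(j-2)\log k$. If $\rho<\infty$, it gives $x_i\xi^t_{ri}=\rho\nu_r+o(1)$, and so $x_i\theta^{t+1}_{ir}=(\rho\kappa+o(1))j$. Both exceed $2\log k$. ∎

## 4 Characterization of equilibrium for sparse matrices

In this section $A$ is sparse and $c>1/4$. When $c<1/2$, the bound $2j\tau$ in (4) is large. We show that cancellations among the $z_r$ replace it, in effect, by $\sqrt j\,\tau$, at each order of a long perturbation expansion.

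Call a polynomial $f(\mathbf z)$ *$(n,w)$-spread* if

$$f(\mathbf z)=w\,\mathrm E'[\omega\, z_{r_1}\cdots z_{r_n}],$$

where $\mathrm E'$ averages over an auxiliary random vector $(\omega,r_1,\dots,r_n)$ such that $|\omega|\le1$ and, given $r_1,\dots,r_{s-1}$, the index $r_s$ takes no value with probability greater than $1/j$.

The weight $w$ may always be increased, and multiplication by a scalar multiplies it by the modulus of that scalar. The following rules also hold.

- The sum of an $(n,w)$-spread and an $(n,w')$-spread polynomial is $(n,w+w')$-spread. To see this, mix the two auxiliary laws.
- The product of an $(n,w)$-spread and an $(n',w')$-spread polynomial is $(n+n',ww')$-spread. Concatenate independent auxiliary sequences.
- If $f_s$ is $(n,w)$-spread or zero for each $s\in\mathcal M(i)$, then $\sum_s z_sf_s$ is $(n+1,jw)$-spread. Draw $s$ uniformly as the first index.

**Lemma 3.** If $f$ is $(n,w)$-spread, $h$ is even, and $H=hn\le\sqrt j$, then

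$$\mathrm E\,f(\mathbf z)^h\le w^h\Big(\frac{1+H}{\sqrt j}\Big)^{H}.$$

*Proof.* Let $S$ be a set of at most $H$ checks. By sparsity, each of them has at least $k-H$ bits that lie in no other check of $S$. Since $\sigma H\to0$ and $\tau=o(j^{-1/2})$,

$$0\le \mathrm E\prod_{r\in S}z_r\le\eta^{(k-H)|S|}\le j^{-|S|/2}.$$

Now $f^h$ is $(H,w^h)$-spread. Let $B$ count the entries of its auxiliary sequence that repeat an earlier entry. At least $H-2B$ checks occur exactly once, so $\mathrm Ef^h\le w^hj^{-H/2}\,\mathrm E'j^B$. Each entry is a repeat with conditional probability at most $H/j$. Hence $\mathrm E'j^B\le(1+H)^H$. ∎

**Proposition 4.** If $A$ is sparse, (2) holds, and $c>1/4$, then the decoder stalls w.h.p.

*Proof.* Fix $0<\alpha<\min(1,\,2c-1/2)$, and put

$$\delta=j^{-\alpha},\qquad \ell=\lceil3\log N\rceil,\qquad T=\lceil4\ell/\alpha\rceil,\qquad D=\lceil10T/\alpha\rceil .$$

The last three numbers are $j^{o(1)}$.

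*Step 1: the coefficients.* Define formal series in $y$ by $\mathbf u^0(y)=\mathbf 0$ and $\mathbf u^{t+1}(y)=yF(\mathbf u^t(y))$. They have no constant term, and by induction $\mathbf u^t(y)$ and $\mathbf u^{t+1}(y)$ agree up to degree $t$. Let

$$J(y)=y\,DF(\mathbf u^T(y)).$$

Say that $\sum_n w_ny^n$ *dominates* $\sum_n f_ny^n$ if each $f_n$ is $(n,w_n)$-spread. If $W$ dominates every component of $\mathbf u^t(y)$, the rules above show that $jy\,\Phi(W)$ dominates every component of $\mathbf u^{t+1}(y)$. Put $y_0=a/(4j\tau)$. By Lemma 1 and induction, for each $t$ there is such a $W$ with $W(y_0)\le a/2$.

Likewise, if $V$ dominates every component of a vector, then $jy\,\Phi'(W)V$ dominates every component of its image under $J(y)$. Here $jy_0\Phi'(a/2)\le1/2$. Starting from the unit vectors, we find that each entry of $J(y)^\ell$ is dominated by a series whose value at $y_0$ is at most 1.

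Thus the coefficient of $y^n$ in any component of $\mathbf u^t(y)$, or in any entry of $J(y)^\ell$, is $(n,y_0^{-n})$-spread. Take $h=2\lceil10\log N\rceil$. For $1\le n\le D$, Lemma 3 and Markov's inequality show that the modulus of this coefficient exceeds $\delta^n$ with probability at most

$$\Big(\frac{4\sqrt j\,\tau\,(1+hD)}{a\delta}\Big)^{hn}\le2^{-h}\le N^{-13}.$$

There are at most $N^6$ such coefficients with $t\le T+1$ and $n\le D$. So w.h.p. each has modulus at most $\delta^n$. We assume this from now on, and the rest of the proof is deterministic.

*Step 2: an approximate equilibrium.* Let $\mathbf v^t(y)$ be $\mathbf u^t(y)$ truncated at degree $D$, and let $R=\delta^{-1/2}$. For $t\le T$ and $|y|\le R$ we have $\|\mathbf v^t(y)\|\le2\sqrt\delta\le a/2$. Hence $yF(\mathbf v^t(y))$ is analytic and bounded by $j^2$ on this disk. Its truncation at degree $D$ is $\mathbf v^{t+1}(y)$, so Cauchy's estimate gives

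$$\|F(\mathbf v^t(1))-\mathbf v^{t+1}(1)\|\le j^2R^{-D}\le j^{2-5T}.$$

Also $\|\mathbf v^t(1)\|\le2\delta$. By (4) and induction, the actual iterates satisfy

$$\|\mathbf u^t-\mathbf v^t(1)\|\le j^{t+2-5T}\le\delta^T,\qquad\|\mathbf u^t\|\le3\delta\qquad(t\le T).$$

Let $\mathbf u^*=\mathbf v^T(1)$. Since $\|\mathbf v^{T+1}(1)-\mathbf v^T(1)\|\le4\delta^{T+1}$, we obtain

$$\|\mathbf u^T-\mathbf u^*\|\le\delta^T,\qquad\|F(\mathbf u^*)-\mathbf u^*\|\le\delta^T.\tag{5}$$

*Step 3: linear stability.* Let $J=DF(\mathbf u^*)$. The entries of $\big(y\,DF(\mathbf v^T(y))\big)^\ell$ are analytic and bounded by $j^{2\ell}$ on $|y|\le R$. They agree with those of $J(y)^\ell$ up to degree $D$, and they have no terms of degree below $\ell$. Each entry of $J^\ell$ therefore has modulus at most $2\delta^\ell+j^{2\ell-5T}\le3\delta^\ell$.

The dimension is at most $2N^2$, so $\|J^\ell\|\le6N^2\delta^\ell\le1/2$. Together with $\|J\|\le j$, this gives

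$$\sum_{n\ge0}\|J^n\|\le2\sum_{n<\ell}j^n\le j^\ell.\tag{6}$$

*Step 4: all later times.* Put $\mathbf d_t=\mathbf u^t-\mathbf u^*$ and $b=2j^\ell\delta^T$. As $\delta^T\le j^{-4\ell}$, we have

$$b\le\delta,\qquad jb^2\le\delta^T,\qquad j^{\ell+1}b\le1/2.$$

Suppose that $\|\mathbf d_s\|\le b$ for $T\le s\le t$. By (4) and (5), $\mathbf d_{s+1}=J\mathbf d_s+\mathbf e_s$ with $\|\mathbf e_s\|\le\delta^T+jb^2\le2\delta^T$. Hence

$$\mathbf d_{t+1}=J^{t+1-T}\mathbf d_T+\sum_{s=T}^tJ^{t-s}\mathbf e_s$$

has norm at most $b$ by (6). By induction, $\|\mathbf u^t\|\le3\delta$ for all $t$.

Finally, let $\mathbf g_t=\mathbf u^{t+1}-\mathbf u^t$. For $t\ge T$, (4) gives $\|\mathbf g_{t+1}-J\mathbf g_t\|\le jb\|\mathbf g_t\|$. By (6), every partial sum $G$ of $\sum_{t\ge T}\|\mathbf g_t\|$ satisfies $G\le j^\ell\|\mathbf g_T\|+G/2$. The series is therefore finite, and the iteration converges. ∎

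## 5 Matrices with overlap

Let $j\le k$ with $\log k=j^{o(1)}$. Let $g$ be the least odd integer that is at least $j^{1/8}$, and let $p$ be the greatest odd integer that is at most $k/(g+1)$. Put

$$q=k-gp,\qquad m=\lceil j/\log j\rceil,\qquad d=\lceil j^{5/8}\rceil .$$

Both $p$ and $q$ equal $(1+o(1))k/g$, so $\sigma p\to0$ and $\sigma q\to0$.

The bits are divided into *cores*, of $gp$ bits each, and the remaining *bulk*. There are three kinds of checks.

- Each core has $m$ *hub checks*. A hub check contains the whole core and $q$ bulk bits.
- Each core is partitioned $j-m$ times into $g$ blocks of size $p$. Each block has a *repair check*, which contains the block and $k-p$ bulk bits.
- A *plain check* contains $k$ bulk bits.

We choose the partitions so that any two bits share a block at most $2j/g$ times. Independent uniform partitions violate this with probability at most $k^2e^{-2j/g^2}<1$, so such a choice exists.

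We first build a base graph, in which repeated edges are allowed. Take $kd$ cores and $kmq$ bulk bits. Assign $d$ hub positions to each bulk bit, which fills these positions exactly. Distribute the repair positions as evenly as possible, so that each bulk bit receives $O(dg^2\log j)=o(j)$ of them. The number of edges still needed to bring all bulk bits to degree $j$ is a multiple of $k$, and we group these edges arbitrarily into plain checks. The base graph is $(j,k)$-regular, with at most $2k^3$ bits and $2k^4$ edges.

Choose a prime $P$ with $2k^4<P\le4k^4$. Number the edges, and give edge $n$ the label $\lambda_n=(n,n^2)\in\mathbb F_P^2$. Take a copy of every node for each $v\in\mathbb F_P^2$. For each edge $n$, join copy $v$ of its bit to copy $v+\lambda_n$ of its check. This defines a matrix $A^{\rm sp}$. The same construction, with the labels of all edges at core bits replaced by $0$, defines $A^{\rm ov}$. Both have the same length $N\le k^{12}$.

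The labels $\lambda_n$ are distinct, and $\lambda_{n_1}+\lambda_{n_3}=\lambda_{n_2}+\lambda_{n_4}$ forces $\{n_1,n_3\}=\{n_2,n_4\}$. Consecutive edges of a loop come from different base edges. Hence $A^{\rm sp}$ has no repeated edge and no loop of length 4, so it is regular and sparse.

In $A^{\rm ov}$, each core is copied intact. Contract each core, together with its checks, to a single node. The same argument shows that the resulting graph has no repeated edge and no loop of length 4. Therefore $A^{\rm ov}$ is regular and has the following properties:

1. The bulk parts of the checks of one core are pairwise disjoint.
2. Two checks containing the same bulk bit have no other bit in common.

Overlap greater than 1 thus occurs only within a core. The cores make up a fraction at most $dgp/(mq)=j^{-1/4+o(1)}$ of the bits.

**Proposition 5.** If $0<c<1/2$ and $c\ne1/4$, then the decoder succeeds on $A^{\rm ov}$ w.h.p.

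*Proof.* Let $s_C=\prod_{i\in C}x_i$ be the parity of a core $C$, and let $C(r)$ be the core of a hub check $r$. By properties 1 and 2, each sum below has independent terms, the last one conditionally on the core bits. So w.h.p. we have (3) and

$$\sum_{r\in\mathcal M(i)}x_iz_r=j\kappa\eta^{k-1}+O(\Delta)\qquad\text{for each bulk bit } i,\tag{7}$$

$$\sum_{\text{hub } r\in\mathcal M(i)}x_is_{C(r)}z_r=(\kappa+o(1))\,d\qquad\text{for each bulk bit } i,\tag{8}$$

$$\sum_{\text{hub } r\text{ of }C}s_Cz_r=(\kappa+o(1))\,m\qquad\text{for each core } C,\tag{9}$$

$$\sum_{\text{repair } r\in\mathcal M(i)}z_r=O(j\tau+\Delta)=o(m)\qquad\text{for each core bit } i.\tag{10}$$

The number of errors in a core is binomial with mean at most $c\log N$. Hence w.h.p. no core has more than $(\log N)^2$ errors. Assume all of these events.

Define $\hat x_i=x_i$ for bulk bits and $\hat x_i=s_C$ for $i\in C$. We claim that at time $t=1$ or $t=2$, for some $\Lambda$ exceeding a fixed positive power of $j$,

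$$\hat x_i\theta^t_{ir}=(1+o(1))\Lambda\ \text{ on the bulk},\qquad \hat x_i\theta^t_{ir}\ge\Lambda\ \text{ on the cores}.\tag{11}$$

The first messages are $z_r\phi(\mathbf 0)$, where $\phi(\mathbf 0)=(\kappa+o(1))\tau$. Since $m\tau=j^{1-2c-o(1)}$ is much larger than $\beta$, (9) and (10) give

$$s_C\theta^1_{ir}=(\kappa^2+o(1))\,m\tau\qquad(i\in C).\tag{12}$$

*The case $c<1/4$.* Here $\Delta=o(j\tau)$, so (7) gives $x_i\theta^1_{ir}=(\kappa^2+o(1))j\tau^2$ on the bulk. As $j\tau^2=o(m\tau)$, (11) holds at $t=1$ with $\Lambda=\kappa^2j\tau^2$.

*The case $1/4<c<1/2$.* Here (7) gives $|\theta^1_{ir}-\beta|=O(j\tau^2+\tau\Delta)\le a$ on the bulk. A product of $n\le k$ bulk factors $\tanh\theta^1_{lr}$ is then $\exp[-2\sigma n(1+O(a))]$. Every message $\xi^1$ from a plain or repair check involves at least $k-p-1$ such factors, and so has modulus at most $2\tau$.

In a hub check, by (12), the product of the core factors has modulus $1-o(\sigma q)$. The full product has modulus $1-(2+o(1))\sigma q$. Every hub message therefore has modulus $(1+o(1))\mu$, where

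$$\mu=\operatorname{artanh}\big(\kappa(1-2\sigma q)\big)\to\rho .$$

Since the core size is odd, the sign of the message is $z_rs_{C(r)}$ toward a bulk bit and $z_r$ toward a core bit. Using (8), (9) and $j\tau=o(d)$, we obtain $\hat x_i\theta^2_{ir}=(\kappa+o(1))d\mu$ on the bulk and $\hat x_i\theta^2_{ir}=(\kappa+o(1))m\mu$ on the cores. So (11) holds at $t=2$ with $\Lambda=\kappa d\mu$.

*The next iteration.* Every check has at least two bulk bits, and $\log k=o(\Lambda)$. Under (11), every product in the horizontal step thus has modulus $1-e^{-(2+o(1))\Lambda}$. All messages then have modulus $(1+o(1))\Lambda'$, where $\Lambda'=\Lambda$ if $\rho=\infty$ and $\Lambda'=\rho$ otherwise. The sign of $x_i\xi^t_{ri}$ is

$$\nu_r\prod_{l\in\mathcal L(r)\setminus i}x_l\hat x_l .$$

We show that this equals $\nu_r$ for all but $o(j)$ of the checks at any bit. At a bulk bit, it does so for every plain check. At a core bit, there are only $m=o(j)$ hub checks. In a repair check, the other $p-1$ core bits are even in number, so their factors $\hat x_l$ cancel. The sign is then $\nu_r$ unless one of those bits is in error, which happens for at most $(\log N)^2\cdot2j/g=o(j)$ checks.

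By (3), $x_i\theta^{t+1}_{ir}=(\kappa+o(1))j\Lambda'\ge2\log k$ for all $i,r$. Lemma 2 completes the proof. ∎

## 6 Main result

**Theorem 6.** Fix $0<\rho\le\infty$ and $c>0$. Let $j\to\infty$, $k\ge j$, and $\sigma=c(\log j)/k$.

(a) On every sequence of sparse $(j,k)$-regular matrices with $\log N=j^{o(1)}$, the decoder succeeds w.h.p. if $c<1/4$, and stalls w.h.p. if $c>1/4$.

(b) If $\log k=j^{o(1)}$, there are $(j,k)$-regular matrices with $N\le k^{12}$, not depending on $c$ or $\rho$, on which the decoder succeeds w.h.p. whenever $c<1/2$ and $c\neq1/4$.

(c) If $c>1/2$ and $j$ is large, the decoder stalls on every $(j,k)$-regular matrix, of any length, for every syndrome.

*Proof.* On a sparse matrix, (7) holds w.h.p. for every bit. For $c<1/4$ it gives $x_i\theta^1_{ir}=(\kappa^2+o(1))j^{1-4c}\ge2\log k$, and Lemma 2 applies. The rest of (a) is Proposition 4, and (b) is Proposition 5. For $c>1/2$ we have $j\tau/a\to0$. By (4), $F$ is then a contraction of the ball $\|\mathbf u\|\le a/2$ into itself, which proves (c). ∎

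**Corollary 7.** In the setting of Theorem 6(b), let $1/4<c<1/2$. The matrices $A^{\rm ov}$ and $A^{\rm sp}$ have the same size and weights and cover the same base graph. The block error probability of the decoder tends to 0 on $A^{\rm ov}$, and to 1 on the sparse matrix $A^{\rm sp}$.

On the erasure channel, overlaps of size two already help at fixed weights. There belief propagation amounts to *peeling*: a check with exactly one erased bit recovers that bit. The threshold of the random $(j,k)$-regular ensemble is [4, 5]

$$\varepsilon^*=\min_{0<x\le1}\frac{x}{f(x)^{j-1}},\qquad f(x)=1-(1-x)^{k-1}.\tag{13}$$

A *square* consists of two bits and two checks, fully joined. Each of its bits has $j-2$ free sockets, and each of its checks has $k-2$. For a small rational $\gamma>0$, take $\gamma E/2$ squares. Add isolated bits with $j$ sockets and isolated checks with $k$ sockets, so that there are $E$ free sockets on each side. Match the sockets uniformly, conditioned on creating no repeated edge, and let $E\to\infty$.

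**Theorem 8.** For all fixed $3\le j<k$ there is $c_0>0$ such that the following holds for $0<\gamma<c_0$. In the ensemble just defined, at any erasure probability $\varepsilon\le\varepsilon^*+c_0\gamma$, the expected fraction of bits that the decoder fails to recover tends to zero.

*Proof.* Treat each square as one node. Along each matched edge, let a node send what peeling deduces from its own channel outputs and its other incoming messages. Anything found in this way is found by the decoder.

The graph of these nodes is locally a tree. The conditioning does not affect this, since its probability is bounded away from zero. So density evolution [5] applies. Let $x$ and $y$ now denote the erasure probabilities of the bit-to-check and check-to-bit messages, and put $e=\varepsilon y^{j-2}$ and $w=(1-x)^{k-2}$.

A square recovers one of its bits when the other bit is known and at least one of its checks has all its outer bits known. A check of a square informs an outer bit when its other outer bits are known and both inner bits are known without its help. The recursion is therefore

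$$x'=\varepsilon y^{j-1}+(j-2)\gamma\,\delta_x,\qquad y'=f(x)+(k-2)\gamma\,\delta_y,$$

where

$$\delta_x=\varepsilon y^{j-3}\big[1-(1-e)(2w-w^2)-y^2\big],$$

$$\delta_y=(1-x)^{k-3}\big[(1-x)^2-(1-e)^2-2e(1-e)w\big].$$

By its construction the recursion is monotone in $x$, $y$ and $\varepsilon$. It thus suffices to exclude nonzero fixed points.

If no $c_0$ works, there are nonzero fixed points along a sequence with $\gamma\to0$ and $\varepsilon=\varepsilon^*+o(\gamma)$. Both $\delta_x$ and $\delta_y$ are $O(x+y)$. Hence these points satisfy $y=O(x)$ and $x=O(x^2+\gamma x)$, and so stay away from the origin. Pass to a convergent subsequence. By (13) and the fixed-point equations,

$$0\le x-\varepsilon^*f(x)^{j-1}=\gamma\,(\Gamma+o(1)),\qquad \Gamma\equiv(j-2)\delta_x+(j-1)(k-2)\,e\,\delta_y,$$

with $\Gamma$ evaluated at the limit. We reach a contradiction by showing that $\Gamma<0$.

The limit $x$ attains the minimum in (13), and $0<x\le\varepsilon^*<1$. Put

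$$n=k-1,\qquad \psi=\frac1{(j-1)n},\qquad X=\frac x\psi .$$

Stationarity in (13) reads $y=Xw$. With $x=ey$ and $y=1-(1-x)w$, this gives

$$ew=\psi,\qquad 1-e=(1-x)(1-\psi),\qquad 1/w=X+1-x .$$

Substitution yields $\delta_y=-w\psi^2(2X-1-x)$ and $\delta_x=\psi^2(1-x)\big(3+(1-2x)/X\big)$. Therefore

$$\frac{\Gamma}{\psi^2}=(1-x)(j-2)\Big(3+\frac{1-2x}{X}\Big)-\Big(1-\frac1n\Big)(2X-1-x).\tag{14}$$

To bound $x$ from below, write stationarity as

$$j-1=\frac1n\sum_{s=0}^{n-1}(1-x)^{-s}.\tag{15}$$

The right side increases with $x$. Evaluate it at $x=v/n$ with $v\le3/2$. Since $n\ge3$, we have $-\log(1-x)/x\le1+x/2+2x^2/3\le n/(n-1)$. Hence $(1-x)^{-s}\le e^{v(1+\zeta_s)/2}$, where $\zeta_s=2s/(n-1)-1$.

The $\zeta_s$ are symmetric about zero, with mean square $(n+1)/(3n-3)\le2/3$. Also $\cosh(v\zeta/2)\le1+\zeta^2(\cosh(v/2)-1)$ for $|\zeta|\le1$. The right side of (15) is thus at most $(1+e^{v/2}+e^v)/3$. This is less than 2 at $v=1.15$ and less than 3 at $v=1.5$. Therefore $nx>1.15$ if $j=3$, and $nx>1.5$ if $j\ge4$.

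In both cases $1-x<1-1/n$. By (14), it remains to check that

$$2X-1-x>(j-2)\Big(3+\frac{1-2x}X\Big).$$

For $j\ge4$ we have $X>3(j-1)/2$, so the left side exceeds $3j-5$ and the right side is less than $3j-5$. For $j=3$ we have $X>2.3$ and $x\le X/6$, so the difference of the two sides is at least $2X-4-1/X-(X-2)/6>0$. ∎

## 7 Discussion

Our results do not contradict the theorem of [3], which concerns the accuracy of the marginals at small $\rho$. They show that the overcounting caused by overlap can be useful. After one iteration on $A^{\rm ov}$, the decoder is almost certain that every bit of a core with odd parity is in error. This is wrong for nearly all of those bits, but right for their product, and the product is all that the hub checks need. They then act as checks of weight $q\ll k$.

It has been argued that loops of length 4 are harmful from the structure of pseudocodewords [6], and the worst-case guarantee for majority decoding deteriorates as overlap grows [7]. On the other hand, some algebraic codes with many such loops decode well in simulations [8]. We know of no earlier proof that overlap raises a belief propagation threshold at given weights, or of an earlier determination of the largest possible gain.

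Several ingredients are known. The success half of Theorem 6(a) is essentially threshold decoding with orthogonal checks [9], and the same signal-to-noise calculation appears in [7]. Theorem 6(c) is a contraction argument of the kind used in [10]. Lowering the effective row weight by means of known bits is the mechanism that starts decoding in spatially coupled codes [11], although in $A^{\rm ov}$ no bit is known in advance. Removing short loops by labeled covers is standard [12]. Theorem 8 is related to the finding that clustering can enlarge cascades on random networks [13].

For tree-like ensembles, density evolution shows that thresholds vanish as the weights grow at fixed rate [11, 14]. Such analyses fix the number of iterations before the length grows, and exchanging the two limits is a separate problem [15]. Proposition 4 applies to each sparse instance satisfying (2), to unboundedly many iterations, and with any number of loops of length 6. For example, it shows that the incidence matrices of projective planes of order $Q$, used in [16], have threshold $(1+o(1))(\log Q)/(4Q)$. Its moment calculation is akin to the tree expansions used in [17] for a bounded number of iterations. Here the expansion is carried to order proportional to $\log N$ and applied to the Jacobian as well, which yields stability for all time.

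We have not treated the boundary values $c=1/4$ and $c=1/2$, or sparse matrices longer than (2) allows. Theorem 6 concerns the standard decoder, with the parallel schedule and the true channel parameters. The weights required by our estimates are very large, so $A^{\rm ov}$ is not offered as a practical design. We leave open whether Theorem 8 extends to the binary symmetric channel at fixed weights.
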